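\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Like}{\textnormal{\textsc{Like}}}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}

\title{\bf Nearly Exact Online PROP1 for Many Subadditive Agents\\ against a Non-Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided among $n$ agents as they arrive, with no predictions about later goods. We show that when $n$ is large and the input is fixed in advance, randomization recovers almost the whole offline guarantee of proportionality up to one good (PROP1), far beyond additive valuations.

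First, for monotone subadditive valuations and any number of goods, we give an online algorithm whose allocation is $\bigl(1-O((\log^2(n/\delta)/n)^{1/3})\bigr)$-PROP1 with probability at least $1-\delta$ against a non-adaptive adversary. It uses polynomially many value queries. Uniform random allocation guarantees only $\Theta(1/\log(n/\delta))$, even for additive valuations.

Second, the same rule applies to arbitrary monotone valuations. For fixed $\eps,\delta>0$, large $n$, and at most $\exp(cn/\log n)$ goods, where $c=c(\eps,\delta)>0$, with probability at least $1-\delta$ every agent is within one good of her minimax share for $\lceil(1+\eps)n\rceil$ bundles.

Third, we prove two limits. For all large $n$, every online algorithm violates exact PROP1 on some fixed additive instance with probability at least an absolute positive constant. Against an adaptive adversary, no factor above $4n/m$ is possible for subadditive valuations on $m$ goods, even with exact maximum item value predictions.
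\end{abstract}

\section{Introduction}

Proportionality asks that each of $n$ agents obtain a $1/n$ fraction of her value for all the goods. For indivisible goods, the usual relaxation is \emph{proportionality up to one good} (PROP1), under which an agent may add one good to her bundle before making the comparison \cite{CFS17}. Offline, PROP1 allocations exist even for subadditive valuations \cite{ACIS25}. In \emph{online fair division}, each good must be given away before the next is seen, as when a food bank routes donations \cite{AAGW15}. The basic question is how much of the offline guarantee survives.

Against an adaptive adversary, little does. Neoh and Teh~\cite{NT26} prove that no positive PROP1 factor independent of the number of goods is possible, even for additive valuations. They then examine two ways around this result. With a prediction of each agent's maximum item value (MIV), they obtain $19/30$-PROP1 deterministically. Against a non-adaptive adversary, they compare two random rules. The rule \Rand{}, which picks a uniformly random recipient, has factor $\Theta(1/\log(n/\delta))$ with probability $1-\delta$ \cite{CFK26}. The rule \Like{}, which picks among the agents who value the good, has factor $\Theta(\min\{1,n/(\kappa\log(n/\delta))\})$ when at most $\kappa$ agents value each good. They ask whether a general randomized algorithm can beat \Rand{} on unrestricted instances, a direction since pursued for additive valuations in \cite{CTW26,CL26}.

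Two larger questions lie behind theirs.
\begin{enumerate}
\item Against a non-adaptive adversary, must online allocation lose a constant fraction of the PROP1 guarantee at all?
\item Does online proportionality depend on additivity? For an agent who regards goods as substitutes, the contribution of a good to her final bundle is not known when it arrives.
\end{enumerate}
When there are many agents, the answer to both is no.

\subsection{Our Contributions}

\paragraph{1. A PROP1 factor tending to one for subadditive valuations (Theorem~\ref{thm:subadditive}).}
Against a non-adaptive adversary, we obtain $(1-\eps)$-PROP1 with probability at least $1-\delta$ whenever $n\ge10^6\eps^{-3}\log^2(3n/\delta)$. The valuations may be any monotone subadditive functions. The algorithm has no predictions, and the number of goods is unknown and unrestricted. The result is asymptotic: we have not optimized the constant, and the required $n$ is very large.

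The starting point is the observation in \cite{NT26} that random allocation works well when few agents compete for each good. We create this situation on every instance. An agent competes only while her value is in a low quantile of \emph{its own distribution}, that is, while she is among the unluckiest possible versions of herself. Values of different agents are never compared.

\paragraph{2. A share guarantee for all monotone valuations (Theorem~\ref{thm:monotone}).}
With complementary goods, no positive PROP1 factor is possible even offline: consider agents who value only the set of all $m\ge3$ goods. A benchmark that remains meaningful is the \emph{minimax share}, the value an agent secures by choosing first from a worst-case partition. Under the same condition on $n$, and with at most $\exp(\eps^3n/(10^6\log(3n/\delta)))$ goods, our rule gives every agent her minimax share for $\lceil(1+\eps)n\rceil$ bundles, up to one good, with probability at least $1-\delta$.

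\paragraph{3. Limits of the guarantee (Section~\ref{sec:limits}).}
The loss cannot be removed entirely. For all large $n$, every algorithm fails $(1-\frac1{300n})$-PROP1 on some fixed additive instance with probability at least a small absolute constant. Non-adaptivity is also needed. For subadditive valuations on $m$ goods, an adaptive adversary holds every algorithm to the factor $4n/m$, even with exact MIV predictions. In particular, no deterministic constant-factor guarantee like that of \cite{NT26} extends to this class.

\subsection{Related Work}

\paragraph{Online fair division.}
Benad\`e et al.~\cite{BKPP18} study additive envy, and their adaptive lower bound rules out exact PROP1. Choo et al.~\cite{CFK26} introduce MIV predictions and analyze \Rand{}. Du and Sun~\cite{DS26} give a deterministic $\Omega(1/\log(nm))$-PROP1 algorithm without predictions.

Besides \cite{NT26}, two works on non-adaptive adversaries are closest to this one. Cohen, Teh, and Wooldridge~\cite{CTW26} improve on \Rand{} by favoring agents who have received little. Chen and Long~\cite{CL26} combine a high-probability PROP1 guarantee with exact ex-ante envy-freeness. All of these results assume additive valuations. Wang and Wei~\cite{WW26} treat binary and two-value classes, some of them non-additive. We know of no earlier published PROP1 factor tending to one without predictions on unrestricted additive instances, and of no such online guarantee for general subadditive valuations.

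\paragraph{Shares and techniques.}
The minimax share was studied by Bouveret and Lema\^itre~\cite{BL16} and, for general preferences over divisible resources, by Bogomolnaia and Moulin~\cite{BM23}. Setting a threshold from the distribution of the algorithm's own state is the idea behind Alaei's magician algorithm \cite{Ala14}. Feige~\cite{Fei09} discusses the gap between fractional and integral covers for subadditive functions, which is the obstacle that Lemma~\ref{lem:cover} removes in our setting. Lemma~\ref{lem:sample} is a version of Frankl's bound for multiply intersecting families \cite{Fra87}, proved by an induction in the style of Talagrand~\cite{Tal95}. The adversary in Theorem~\ref{thm:exact} follows \cite{BKPP18} in letting values vary with the current imbalance.

\section{Preliminaries}

Write $[z]:=\{1,\dots,z\}$; logarithms are natural. There are $n\ge2$ agents and $m\ge1$ goods $G=\{g_1,\dots,g_m\}$, listed in order of arrival, and $G^t:=\{g_1,\dots,g_t\}$. A \emph{valuation} is a function $v:2^G\to\mathbb R_{\ge0}$ with $v(\varnothing)=0$. All valuations are \emph{monotone}: $v(S)\le v(T)$ for $S\subseteq T$. A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. This class contains the additive and submodular valuations, as well as all maxima of additive valuations (XOS). Let
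\[
 v^+(S):=\max_{g\in G}v(S\cup\{g\}).
\]
An allocation $(A_1,\dots,A_n)$ is a partition of $G$. Parts of a partition may be empty.

\begin{definition}[$\alpha$-PROP1]
An allocation is $\alpha$-PROP1 if $v_i^+(A_i)\ge\alpha\,v_i(G)/n$ for every agent $i$.
\end{definition}

\begin{definition}[Minimax share]
Agent $i$'s minimax share for $r$ bundles is $M_i^r:=\min\max_{j\in[r]}v_i(S_j)$, where the minimum is over all partitions $(S_1,\dots,S_r)$ of $G$.
\end{definition}
If $v_i$ is subadditive, then $M_i^r\ge v_i(G)/r$.

\paragraph{Online algorithms and adversaries.}
When $g_t$ arrives, the algorithm may query $v_i(S)$ for any $i$ and any $S\subseteq G^t$, and must then assign $g_t$ permanently. It knows $n$ but not $m$. A \emph{non-adaptive} adversary chooses the goods, their order, and the valuations before the algorithm draws any random bits. An \emph{adaptive} adversary extends the valuations to subsets of $G^t$ after seeing who received $g_1,\dots,g_{t-1}$. An exact MIV prediction reveals $\max_g v_i(\{g\})$ for each $i$ at the start.

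\paragraph{Empirical distributions.}
We use one external result, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}. If $\widehat F$ is the empirical distribution function of $s$ independent samples from a distribution function $F$, then $\Pr[\sup_x|\widehat F(x)-F(x)|>\gamma]\le2e^{-2s\gamma^2}$ for every $\gamma>0$.

\section{Nearly Exact Guarantees against a Non-Adaptive Adversary}
\label{sec:main}

Fix $\eps\in(0,1)$ and $\delta\in(0,1/2]$, and let $L:=\log(3n/\delta)$. Both theorems assume
\begin{equation}\label{eq:large}
 n\ge10^6\eps^{-3}L^2 .
\end{equation}

\begin{theorem}\label{thm:subadditive}
Assume \eqref{eq:large}. There is a randomized online algorithm that, on every fixed instance with monotone subadditive valuations and any number of goods, returns a $(1-\eps)$-PROP1 allocation with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:monotone}
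Assume \eqref{eq:large}, and let $r:=\lceil(1+\eps)n\rceil$. There is a randomized online algorithm that, on every fixed instance with monotone valuations and $m\le\exp(\eps^3n/(10^6L))$ goods, satisfies $v_i^+(A_i)\ge M_i^r$ for all agents $i$ simultaneously with probability at least $1-\delta$.
\end{theorem}

Both algorithms know only $n,\eps,\delta$, and make $\mathrm{poly}(n,t,\log(1/\delta))$ value queries at time $t$. Taking $\eps=100(L^2/n)^{1/3}$, when this is below one, gives the factor stated in the abstract.

We first describe the rule, in which an agent competes while her value is below a rising threshold. The analysis then shows that few agents compete at once, that the thresholds rise fast enough, and that a competing agent does not fall far behind.

We use the parameters
\[
 \eta:=\frac{\eps}{20},\quad
 h:=\Bigl\lfloor\frac{\eta n}{L}\Bigr\rfloor,\quad
 q:=\frac{h}{(1+5\eta)n},\quad
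 d:=\lceil(1+7\eta)n\rceil,\quad
 Q:=e^{\eta^2h/20}.
\]
By \eqref{eq:large}, $\eta^3n\ge125L^2$. Hence $h\ge\eta n/(2L)$ and $\eta^2h\ge60L$. Since $L>1$ and $\eta<1/20$, it follows that
\begin{equation}\label{eq:parameters}
 h\ge5,\quad \eta n\ge hL,\quad \eta q\ge\frac1n,\quad d+1\le(1+8\eta)n,\quad
 Q\ge\max\Bigl\{n^2,\ \frac{3n}\delta,\ e^{\eps^3n/(10^6L)}\Bigr\}.
\end{equation}

\subsection{Competing Only When Unlucky}

\paragraph{The process for one agent.}
Fix a valuation $f$. A \emph{key} is a pair in $\mathbb R_{\ge0}\times[n]$, and keys are ordered lexicographically. A \emph{schedule} is a sequence of keys $x^1\le\dots\le x^m$, called \emph{cutoffs}. The first coordinate of $x^t$ is the \emph{threshold} $\theta^t$.

The \emph{solo process} uses a uniform tag $U\in[n]$ and coins $\xi^1,\dots,\xi^m\in\{0,1\}$ with $\Pr[\xi^t=1]=1/h$, all independent. It starts with $B^0:=\varnothing$ and $w^0:=0$. At time $t$, set
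\[
 w^t:=\max\{w^{t-1},\,f(B^{t-1}\cup\{g_t\})\},\qquad X^t:=(w^t,U).
\]
The agent is \emph{active} at time $t$ if $X^t\le x^t$. If she is active and $\xi^t=1$, then $B^t:=B^{t-1}\cup\{g_t\}$. Otherwise $B^t:=B^{t-1}$. Thus $w^t$ records a value that she can already reach by adding one good, and the tag only breaks ties.

\begin{lemma}\label{lem:solo}
For every value of the tag and coins, the following hold.
\begin{enumerate}[(i)]
\item $f(B^t)\le\min\{w^t,\theta^t\}$ for every $t\ge1$, and $w^m\le f^+(B^m)$.
\item If $s\le t$, $x^s=x^t$, and the agent is active at time $t$, then she is active at time $s$.
\item For every $s\in[m]$, we have $w^m\ge\min\{\theta^s,f(R^s)\}$, where $R^s:=\{g_t:t\ge s,\ \xi^t=1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g_s$ is the last good added to $B^t$, then $f(B^t)\le w^s\le\theta^s$, and both sequences are nondecreasing. The case $B^t=\varnothing$ is immediate. Also, $w^m=f(B^{s-1}\cup\{g_s\})\le f(B^m\cup\{g_s\})$ for some $s$. This proves (i). Part (ii) follows from $X^s\le X^t$. For (iii), if $w^m<\theta^s$, then the agent is active at all times $t\ge s$. Hence $R^s\subseteq B^m$, and $f(R^s)\le w^m$ by (i).
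\end{proof}

Call a schedule \emph{calibrated} if its thresholds are values of $f$ and, in the solo process,
\begin{equation}\label{eq:calibrated}
 q\le\Pr[\text{active at time }t]\le(1+3\eta)q\qquad\text{for every }t.
\end{equation}

\begin{lemma}\label{lem:calibrate}
A schedule can be computed online, using $\mathrm{poly}(n,t,\log(1/\delta))$ queries at time $t$, so that it is calibrated with probability at least $1-\delta/(3n)$.
\end{lemma}

\begin{proof}
Given $x^1,\dots,x^{t-1}$, the key $X^t$ can be sampled using $t$ queries on subsets of $G^t$. It takes finitely many values; let $F$ be its distribution function. Draw $\lceil n^2\log(12nt^2/\delta)\rceil$ fresh samples, with empirical distribution function $\widehat F$. Let $y$ be the least sampled key with $\widehat F(y)\ge(1+\eta)q$. Set $x^t:=\max\{x^{t-1},y\}$, or $x^1:=y$ if $t=1$.

Since $\eta q\ge1/n$, we have $\sup|\widehat F-F|\le\eta q$ except with probability $\delta/(6nt^2)$. These probabilities sum to less than $\delta/(3n)$. Suppose that the estimate holds at every time. Then $F(x^t)\ge F(y)\ge q$. If $x^t=y$, then $\Pr[X^t<y]\le(1+2\eta)q$, while $\Pr[X^t=y]\le1/n\le\eta q$ because the tag is uniform. If $x^t=x^{t-1}$, the upper bound in \eqref{eq:calibrated} follows from the one at time $t-1$ by Lemma~\ref{lem:solo}(ii).
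\end{proof}

\paragraph{Several agents.}
Independent solo processes would often claim the same good, so we couple their coins. A \emph{joint process} has any finite number of participants, each with a valuation, a fixed schedule, and an independent uniform tag. There are $h$ \emph{seats}. At time $t$, some of the active participants occupy distinct seats, according to any rule that depends only on the tags and the history before time $t$. One of the $h$ seats is then drawn uniformly at random. A seated participant has coin $1$ exactly when her seat is drawn. Every other participant flips an independent coin with bias $1/h$. All participants update their states as in the solo process.

Given the tags and the history, each coin has bias $1/h$. Each participant, viewed alone, therefore follows exactly the law of her solo process.

\paragraph{Allocation rule.}
For Theorem~\ref{thm:monotone}, let $f_i:=v_i$. For Theorem~\ref{thm:subadditive}, let $f_i(S)$ be $v_i(S)$ rounded up to an integer power of $1+\eta$, with zero left unchanged. In either case $f_i$ is monotone. Compute a schedule for each $f_i$ by Lemma~\ref{lem:calibrate}, and run a joint process for the $n$ agents with separate randomness. At time $t$:
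\begin{enumerate}
\item Seated agents who are no longer active leave their seats. The others stay.
\item Active agents without a seat take free seats, in index order, while any remain.
\item The good $g_t$ goes to the occupant of the drawn seat. If that seat is empty, $g_t$ goes to an arbitrary agent.
\end{enumerate}
The set $B_i^t$ is bookkeeping and need not equal agent $i$'s actual bundle. If she is active without a seat, it may acquire a good that she does not receive.

Because the instance is fixed, the complete schedules are independent of the random choices made in the joint process. All $n$ schedules are calibrated with probability at least $1-\delta/3$. \emph{For the rest of the analysis, we condition on a fixed collection of calibrated schedules.}

\subsection{Concentration of the Number of Active Agents}

The coins at one time are negatively correlated. However, being active later is not a monotone function of one's coins, so we cannot simply appeal to negative association. We instead multiply the square roots of the participants' individual martingales.

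\begin{lemma}\label{lem:concentration}
In any joint process, let $Z$ be the number of participants active at a fixed time $T$, and let $\mu:=\E[Z]$. Then $\Pr[Z\ge(1+\eta)\mu]$ and $\Pr[Z\le(1-\eta)\mu]$ are each at most $e^{-\eta^2\mu/8}$.
\end{lemma}

\begin{proof}
Let $I_i$ indicate that participant $i$ is active at time $T$. It is a function of $U_i,\xi_i^1,\dots,\xi_i^{T-1}$. Fix $|\lambda|\le1/2$. For $0\le t\le T-1$, define
\[
 Y_i^t:=\Bigl(\E_{\mathrm{solo}}\bigl[e^{2\lambda I_i}\mid U_i,\xi_i^1,\dots,\xi_i^t\bigr]\Bigr)^{1/2},
\]
where the expectation is over the remaining coins of her solo process. Then $Y_i^{T-1}=e^{\lambda I_i}$, and every $Y_i^t$ lies between $1$ and $e^\lambda$. We claim that $\prod_iY_i^t$ is a supermartingale in the joint process.

Condition on the tags and the history before time $t$. Write $Y_i^t=y_i(1+a_i\xi_i^t)$, where $y_i>0$ and $a_i$ are now fixed, and $|a_i|\le e^{1/2}-1<1$. Averaging the square over the coin gives
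\[
 Y_i^{t-1}=y_i\Bigl(1+\frac{2a_i+a_i^2}{h}\Bigr)^{1/2}\ge y_ie^{a_i/h}.
\]
The inequality uses $e^z\le1+z+z^2$ for $|z|\le1$, with $z=2a_i/h$, together with $h\ge4$. At most one seated participant has coin $1$, so
\[
 \E\prod_i(1+a_i\xi_i^t)
 =\Bigl(1+\sum_{i\text{ seated}}\frac{a_i}h\Bigr)\prod_{i\text{ not seated}}\Bigl(1+\frac{a_i}h\Bigr)
 \le\prod_ie^{a_i/h},
\]
where all factors are nonnegative. The two displays prove the claim.

The tags are independent. By the claim and Jensen's inequality,
\[
 \E[e^{\lambda Z}]\le\prod_i\E[Y_i^0]\le\prod_i\bigl(\E[e^{2\lambda I_i}]\bigr)^{1/2}
 \le\exp\Bigl(\frac\mu2(e^{2\lambda}-1)\Bigr)\le e^{\mu(\lambda+2\lambda^2)}.
\]
Markov's inequality with $\lambda=\eta/4$ and $\lambda=-\eta/4$ gives the two bounds.
\end{proof}

On a very long sequence, the seats may sometimes run out. An agent keeps her seat while she is active, so she is exposed to this event only when her cutoff changes.

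\begin{lemma}\label{lem:seat}
Fix an agent $i$ and a time $0\le t_0\le m$, and suppose that her cutoffs after time $t_0$ take at most $Q$ distinct values. Under the allocation rule, $B_i^m\setminus B_i^{t_0}\subseteq A_i$ with probability at least $1-\delta/(3n)$.
\end{lemma}

\begin{proof}
At any fixed time, the expected number $\mu$ of active agents satisfies $\mu\ge nq\ge4h/5$ and $(1+\eta)\mu\le(1+\eta)(1+3\eta)nq\le h$. By Lemma~\ref{lem:concentration}, more than $h$ agents are active with probability at most $e^{-\eta^2h/10}=Q^{-2}$.

Divide the times after $t_0$ into at most $Q$ intervals on which $i$'s cutoff is constant. With probability at least $1-1/Q\ge1-\delta/(3n)$, at most $h$ agents are active at the first time of each interval, so all of them are then seated. Suppose this holds and $i$ is active at some $t>t_0$. By Lemma~\ref{lem:solo}(ii), she has been active since the start of the interval containing $t$. She was seated then and has kept her seat. Hence every good added to $B_i$ after $t_0$ is assigned to her.
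\end{proof}

\subsection{A Lower Bound on the Thresholds}

In the solo process, each good enters the bundle with probability at least $q/h\approx1/n$, and the bundle is never worth more than $\theta^t$. For additive $f$, linearity immediately gives $\theta^t\ge(q/h)f(G^t)$. For other valuations, such a fractional cover is not enough. We obtain an actual partition by running a joint process on copies of a single agent.

\begin{lemma}\label{lem:cover}
Fix a valuation $f$ and a calibrated schedule. Let $I$ be an interval of times ending at $t$ on which the cutoffs take at most $Q$ distinct values. Then $\{g_s:s\in I\}$ can be partitioned into $d$ sets, each of $f$-value at most $\theta^t$.
\end{lemma}

\begin{proof}
Run a joint process from time $1$ with $d$ participants, all with this valuation and schedule. At each time, seat as many active participants as possible. The expected number $\mu$ of active participants at a fixed time satisfies
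\[
 (1-\eta)\mu\ge(1-\eta)dq\ge\frac{(1-\eta)(1+7\eta)}{1+5\eta}\,h\ge h.
\]
By Lemma~\ref{lem:concentration}, fewer than $h$ are active with probability at most $e^{-\eta^2h/8}\le Q^{-2}$.

Divide $I$ into at most $Q$ intervals with constant cutoff. Since $Q\cdot Q^{-2}<1$, there is an outcome in which at least $h$ participants are active at the \emph{last} time of each interval. By Lemma~\ref{lem:solo}(ii), at least $h$ are then active at every time in $I$. All seats are occupied throughout $I$, so every good arriving in $I$ enters some participant's bundle. These $d$ bundles have value at most $\theta^t$ at time $t$, by Lemma~\ref{lem:solo}(i). Removing repeated goods and earlier goods gives the partition.
\end{proof}

\subsection{Active Agents Catch Up}

Each agent is still active at the end with probability about $q$, which is too large for a union bound over agents. We therefore compare her value with a slightly earlier threshold. By Lemma~\ref{lem:solo}(iii), it suffices to show that a random sample of the remaining goods is valuable.

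\begin{lemma}\label{lem:sample}
Let $h$ be any positive integer, and let $R$ contain each element of a finite set $S$ independently with probability $1/h$. Let $\F\subseteq2^S$ be closed under taking subsets. If every union of $2h$ members of $\F$, with repetitions allowed, misses at least $k$ elements of $S$, then $\Pr[R\in\F]\le e^{-k/(2h)}$.
\end{lemma}

\begin{proof}
We prove a statement about $2h$ families $\F_1,\dots,\F_{2h}$, each closed under subsets, and any real $k$. If every union of one member from each family misses at least $k$ elements, then
\[
 \prod_{j=1}^{2h}\Pr[R\in\F_j]\le e^{-k}.
\]
We use induction on $|S|$. If $S=\varnothing$, then either some family is empty or $k\le0$, and the bound holds.

Otherwise fix $g\in S$. Let $\F_j^0$ and $\F_j^1$ consist of the sets $T\subseteq S\setminus\{g\}$ with $T\in\F_j$ and $T\cup\{g\}\in\F_j$, respectively. Let $a_j\ge b_j$ be the probabilities that $R\setminus\{g\}$ belongs to these families, and put $P:=\prod_ja_j$. Since $\Pr[R\in\F_j]\le a_j$, we may assume $P>e^{-k}$.

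The induction hypothesis for the families $\F_j^0$ gives $P\le e^{-(k-1)}$. If one $\F_j^0$ is replaced by $\F_j^1$, then $g$ can be covered, so at least $k$ other elements are missed. This gives $Pb_j/a_j\le e^{-k}$ for each $j$. Thus $y:=e^{-k}/P$ lies in $[1/e,1)$, and $b_j\le ya_j$. Therefore
\[
 \prod_j\Pr[R\in\F_j]\le P\Bigl(1-\frac{1-y}h\Bigr)^{2h}\le Pe^{-2(1-y)}\le Py=e^{-k}.
\]
The last inequality holds because the concave function $\log y+2(1-y)$ is nonnegative at $1/e$ and at $1$.
\end{proof}

\subsection{Proofs of the Two Guarantees}

In each proof, we fix an agent, drop her index, and show that her guarantee fails with probability at most $2\delta/(3n)$. A union bound over agents, together with the probability $\delta/3$ of a calibration error, then proves the theorem. Note that $e^{-L}=\delta/(3n)$.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Here $f=v$, and there are at most $m\le Q$ distinct cutoffs. Let $M$ be the agent's minimax share for $r$ bundles, and call a set \emph{cheap} if its value is below $M$. By definition, $G$ cannot be covered by $r$ cheap sets. If some single good is not cheap, then $v^+(A)\ge M$ for every bundle $A$. So assume that every single good is cheap.

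Lemma~\ref{lem:cover} partitions $G$ into $d\le r$ sets of value at most $\theta^m$, so $\theta^m\ge M$. Let $s$ be the first time with $\theta^s\ge M$. The same lemma covers $G^{s-1}$ by $d$ cheap sets. Consequently, any $2h$ cheap subsets of $\{g_s,\dots,g_m\}$ miss more than $r-d-2h$ of these goods. Otherwise, adding the missed goods as singletons would cover $G$ by $r$ cheap sets.

By \eqref{eq:parameters}, $r-d-2h\ge10\eta n\ge2hL$. Lemma~\ref{lem:sample} shows that $R^s$ is cheap with probability at most $e^{-L}$. When it is not cheap, Lemma~\ref{lem:solo} gives $v^+(B^m)\ge w^m\ge M$. Finally, Lemma~\ref{lem:seat} with $t_0=0$ gives $B^m\subseteq A$, except with probability $\delta/(3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subadditive}]
Here $v\le f\le(1+\eta)v$, and every threshold is zero or a power of $1+\eta$. For any $\theta>0$, the interval $(\theta/n^2,\theta]$ contains at most $1+2\log n/\log(1+\eta)\le1+4L/\eta\le n$ such powers. Since there are $n$ tags,
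\begin{equation}\label{eq:few}
 \text{at most $n^2\le Q$ distinct cutoffs have their threshold in $(\theta/n^2,\theta]$.}
\end{equation}
This replaces the bound on $m$.

We first prove by induction on $t$ that
\begin{equation}\label{eq:progress}
 v(G^t)\le(d+1)\theta^t .
\end{equation}
If $\theta^t=0$, there are at most $n$ distinct cutoffs up to time $t$, and Lemma~\ref{lem:cover} and subadditivity give $v(G^t)=0$. Otherwise, let $u<t$ be the last time with $\theta^u\le\theta^t/n^2$, or $u:=0$ if there is none. By \eqref{eq:few}, Lemma~\ref{lem:cover} applies to the times $u+1,\dots,t$. Subadditivity and the induction hypothesis give
\[
 v(G^t)\le v(G^u)+d\theta^t\le\frac{d+1}{n^2}\theta^t+d\theta^t\le(d+1)\theta^t .
\]

Let $V:=v(G)$. If some good is worth at least $V/n$, then every bundle satisfies the agent's PROP1 condition. So assume that every good is worth less than $V/n$; in particular, $V>0$. Let $s$ be the first time with $v(G^s)\ge(1-4\eta)V$. By \eqref{eq:progress} and \eqref{eq:parameters},
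\[
 \theta^s\ge\frac{1-4\eta}{1+8\eta}\cdot\frac Vn\ge(1-12\eta)\frac Vn .
\]

The set $S:=\{g_s,\dots,g_m\}$ has value at least $V-v(G^{s-1})>4\eta V$. Suppose that $2h$ subsets of $S$, each worth less than $V/n$, together miss exactly $k$ goods of $S$. Then $4\eta V<(2h+k)V/n$, so $k>4\eta n-2h\ge2hL$. By Lemma~\ref{lem:sample}, $v(R^s)\ge V/n$ except with probability $e^{-L}$. When $v(R^s)\ge V/n$, Lemma~\ref{lem:solo} gives
\begin{equation}\label{eq:virtual}
 v^+(B^m)\ge\frac{w^m}{1+\eta}\ge(1-13\eta)\frac Vn .
\end{equation}

It remains to pass to the actual bundle $A$. Let $t_0$ be the last time with $\theta^{t_0}\le2V/n^2$, or $t_0:=0$ if there is none. Every threshold is at most $f(G)\le2V$. Thus \eqref{eq:few} and Lemma~\ref{lem:seat} give $B^m\subseteq A\cup B^{t_0}$, except with probability $\delta/(3n)$. By Lemma~\ref{lem:solo}(i), $v(B^{t_0})\le2V/n^2\le\eta V/n$. Subadditivity and \eqref{eq:virtual} now give
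\[
 v^+(A)\ge v^+(B^m)-v(B^{t_0})\ge(1-14\eta)\frac Vn\ge(1-\eps)\frac Vn.\qedhere
\]
\end{proof}

For fixed $\delta$, we also obtain a constant factor without assuming that $n$ is large.

\begin{corollary}
For every $n\ge2$ and $\delta\in(0,1/2]$, some online algorithm returns an $\Omega(1/\log(1/\delta))$-PROP1 allocation with probability at least $1-\delta$ on every fixed instance with monotone subadditive valuations. The hidden constant is absolute.
\end{corollary}

\begin{proof}
If \eqref{eq:large} holds with $\eps=1/2$, apply Theorem~\ref{thm:subadditive}. Otherwise $n=O(L^2)$, which implies $L=O(\log(1/\delta))$. In this case use \Rand{}, and let $\alpha:=1/(2+2L)$. An agent can fail $\alpha$-PROP1 only if her bundle and all single goods are each worth less than $\alpha v_i(G)/n$. Any $2n$ sets below this value then miss more than $n/\alpha-2n=2nL$ goods. Lemma~\ref{lem:sample}, with $n$ in place of $h$, bounds her failure probability by $e^{-L}\le\delta/n$.
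\end{proof}

\begin{remark}[Ex-ante fairness]
If the query bound is dropped, both theorems can be achieved while each agent receives each good with probability exactly $1/n$. Take $x^t$ to be the least key with $\Pr[X^t\le x^t]\ge q$. These keys are nondecreasing and always form a calibrated schedule. The probability $\pi_i^t$ that $i$ receives $g_t$ through a seat depends only on the valuations on $G^t$, and $\pi_i^t\le(1+3\eta)q/h<1/n$. When the drawn seat is empty, give $g_t$ to $i$ with probability proportional to $1/n-\pi_i^t$. For additive valuations, the allocation is then envy-free ex ante, as in \cite{CL26}.
\end{remark}

\section{Limits of the Guarantee}
\label{sec:limits}

We use a standard averaging argument. Suppose that an adaptive strategy defeats every deterministic algorithm and can produce at most $K$ different instances. For every choice of its random bits, a randomized algorithm then fails on one of these instances. Hence it fails with probability at least $1/K$ on some fixed instance.

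\subsection{Exact PROP1 Fails with Constant Probability}

For fixed $\eps$, the failure probability in Theorem~\ref{thm:subadditive} can be taken as small as $\exp(-\Omega(n^{1/3}))$. For exact PROP1, it cannot tend to zero.

\begin{theorem}\label{thm:exact}
Let $n\ge11000$. For every randomized online algorithm, there is a fixed additive instance with at most $200n+1$ goods on which the allocation is not $(1-\frac1{300n})$-PROP1 with probability at least $8^{-400}$.
\end{theorem}

\begin{proof}
We give an adaptive strategy whose number of possible instances does not depend on $n$. Agents $2,\dots,n$ value every good at $1$. The first good is worth $0$ to agent $1$, and the rest arrive in rounds of $n$. A round consists of two \emph{blocks} of $\lfloor n/2\rfloor$ goods. When $n$ is odd, these are preceded by one good worth $0$ to agent $1$. Agent $1$ has the same value for all goods in a block, which we call the value of the block.

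After $b$ blocks, let $a$ be the number of block goods held by agent $1$, and let $W$ be the sum of the $b$ block values. Put $u:=b-2a$ and $D:=W-2v_1(A_1)$. The adversary proceeds as follows.
\begin{enumerate}[(a)]
\item If $u\le-4$, it completes the current round, using a block of value $0$ if $b$ is odd, and stops.
\item Otherwise, if $D\ge27$, it stops.
\item Otherwise, it presents a block of value $10-u$.
\end{enumerate}

We first bound the length. Let $H(u):=u(21-u)/2$, so that $H(u+1)-H(u)=10-u$, $H(3)=27$, and $H(-3)=-36$. If agent $1$ receives $j$ goods from a block in case (c), then $u$ changes by $1-2j$ and $D$ changes by $(1-2j)(10-u)$. For $j=0$, the difference $D-H(u)$ is unchanged. For $j\ge1$, it increases by $1+2+\dots+(2j-1)\ge1$. Therefore $D\ge H(u)+\ell$, where $\ell$ counts the blocks with $j\ge1$.

Since $u$ rises by at most one per block, the adversary stops if $u$ reaches $3$. Whenever case (c) applies, we thus have $-3\le u\le2$ and $\ell\le26+36=62$, and there have been at most five consecutive blocks with $j=0$. Hence $b\le62+5\cdot63=377$ in case (c). The whole instance has at most $400$ blocks, with values in $\{0,8,9,\dots,13\}$. There are at most $8^{400}$ such instances.

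Suppose that the strategy stops in case (a), at the end of round $k=\lceil b/2\rceil\le200$. Agent $1$ holds at least $k+2$ of the $kn+1$ goods, so some other agent holds at most $k-1$. With one added good, that agent has value at most
\[
 k<\Bigl(1-\frac1{300n}\Bigr)\frac{kn+1}n .
\]
Suppose instead that it stops in case (b). Then $v_1^+(A_1)\le(W-27)/2+13=(W-1)/2$. Since $W\le5200<n/2$,
\[
 \Bigl(1-\frac1{300n}\Bigr)\frac{v_1(G)}n\ge\Bigl(1-\frac1n\Bigr)^2\frac W2\ge\frac W2-\frac Wn>\frac{W-1}2 .
\]
The guarantee is violated in both cases, and averaging completes the proof.
\end{proof}

Since $M_i^n\ge v_i(G)/n$ for additive valuations, this also shows that $r$ cannot be replaced by $n$ in Theorem~\ref{thm:monotone}.

\subsection{MIV Predictions Do Not Replace Non-Adaptivity}

For subadditive valuations, some good is worth at least $v_i(G)/m$ to agent $i$. Every allocation is therefore $\min\{1,n/m\}$-PROP1. Against an adaptive adversary, this trivial bound is optimal up to a constant factor.

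\begin{theorem}
Fix $n\ge2$, $\alpha\in(0,1]$, and an integer $m>4n/\alpha$. For every online algorithm, an adaptive adversary with XOS valuations on $m$ goods forces an allocation that is not $\alpha$-PROP1. This holds even if the algorithm knows $m$ and knows that every single good is worth $1$ to every agent. Against a non-adaptive adversary, every algorithm fails on some such instance with probability at least $3^{-m}$.
\end{theorem}

\begin{proof}
Agents $i\ge3$ have $v_i(S):=|S|$. For $i\in\{1,2\}$, define
\[
 C_i^t:=\{g_t\}\cup(G^{t-1}\setminus A_i),\qquad v_i(S):=\max_{t\in[m]}|S\cap C_i^t|.
\]
These valuations are XOS, and all single goods have value $1$. For $s>t$, we have $C_i^s\cap G^t\subseteq C_i^t$. The values of subsets of $G^t$ thus depend only on the recipients of $g_1,\dots,g_{t-1}$, so the adversary can reveal them at time $t$.

Some $i\in\{1,2\}$ receives at most $m/2$ goods, and then $v_i(G)\ge|C_i^m|\ge m/2$. Each $C_i^t$ contains at most one good of $A_i$. Hence $v_i^+(A_i)\le2<\alpha v_i(G)/n$. The instance is determined by $A_1$ and $A_2$, so there are at most $3^m$ instances, and averaging gives the last statement.
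\end{proof}

\section{Conclusion}

With many agents and an input fixed in advance, allocating online costs only a vanishing fraction of the PROP1 guarantee. This holds for all monotone subadditive valuations, with no predictions and no bound on the number of goods. For general monotone valuations and subexponentially many goods, the same rule gives the corresponding minimax share guarantee. Exact PROP1 cannot be obtained with probability tending to one, and an adaptive adversary rules out any asymptotic improvement on the trivial factor for subadditive valuations.

We leave three questions open. For small fixed $\delta$, the optimal loss in the PROP1 factor lies between $\Omega(1/n)$ and $O((\log^2n/n)^{1/3})$; what is its order? For a fixed factor below one, the optimal failure probability for subadditive valuations lies between $e^{-O(n)}$ and $e^{-\Omega(n^{1/3})}$; can the former be attained? Finally, is the bound on the number of goods in Theorem~\ref{thm:monotone} necessary?

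\end{document}
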